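# Equivalence Checking of Structured GPU Kernels by Counting Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Volta equivalence checker of Driscoll et al. executes each of two GPU kernels symbolically under one schedule and compares the resulting terms. Its formal model consists of straight-line threads over the reals, with blocking barriers on arbitrary sets of threads. We give a short proof that, when both executions finish without an error report, the comparison is sound and complete for all schedules. As in the original, this is relative to an equality test on terms, which we prove exact for sums, products and non-nested exponentials. The proof rests on one invariant: while a thread is at a given statement, the number of barriers it has shared with any other thread is fixed by its program text. No execution steps are ever commuted. The same invariant yields Volta's confluence lemma, with the error state counted as a possible common successor.

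## 1 Introduction

Suppose that a GPU kernel has been run once, on symbolic inputs, and that a race detector raised no alarm. We want to conclude that the computed terms describe every execution on every real input. This inference underlies the main theorem of Driscoll et al. [1, Theorems 5 and 6], the soundness and completeness of their equivalence checker Volta for *structured-CTAs*.

Their proof goes through confluence of an instrumented semantics. A case analysis over pairs of steps, mechanized in Agda, gives a diamond property. Diamonds are tiled to give confluence, and five more lemmas carry the result over to the uninstrumented semantics and to real inputs. Verifiers for richer synchronization take another route: they certify that barriers match up identically in all schedules and then build a happens-before graph [2, 3, 4].

For Volta's model, neither is necessary. Its detector only asks whether *two* threads have shared a barrier since some access. We therefore give each pair of threads a clock that counts their common barriers. At any statement of either thread, the clock has the same value in every schedule. A successful race test is then an inequality between two integers determined by the program text, and that inequality orders the two accesses in all schedules.

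This paper contributes the following:

- A proof of soundness and completeness for structured-CTAs whose checked executions finish, relative to the equality test on terms. It uses three short lemmas and does not use confluence (Theorems 1 and 2).
- A derivation of confluence from the same invariant. It allows any initial detector state and programs that race or deadlock, and the common successor may be the error state (Theorem 3).
- A one-paragraph proof that the equality test is exact for terms built from addition, multiplication and non-nested exponentiation (Theorem 4). This argument is classical, and is included to make the paper self-contained.

Section 2 illustrates the clocks and Section 3 gives background. Section 4 defines the checker and contains the proofs. Section 5 discusses related work, and Section 6 concludes.

## 2 Motivating Example

In the following program, three threads access a shared address $g$.

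| Thread 1 | Thread 2 | Thread 3 |
|---|---|---|
| $a$: `*g := r` | `sync {1,2}` | `sync {2,3}` |
| `sync {1,2}` | $b$: `*g := r` | $d$: `r := *g` |
| | `sync {2,3}` | |

When every barrier involves every thread, accesses can be ordered by counting the barriers before them. That fails here: $b$ and $d$ each follow one barrier, yet $b$ always runs first.

Counting by pairs works. Threads 1 and 2 have shared no barrier at $a$ and one at $b$, so $a$ precedes $b$. Threads 2 and 3 have shared no barrier at $b$ and one at $d$, so $b$ precedes $d$. Hence $d$ always reads the value written by $b$. These are exactly the comparisons that Volta's detector makes when it tests $b$ and $d$ against the latest write to $g$.

## 3 Background

A cooperative thread array (CTA) is a group of GPU threads with private registers and a common memory. A barrier makes a set of these threads wait for each other. The set may be the whole CTA, as in `syncthreads`, or part of a warp, as in `syncwarp`. A thread that has exited does not hold up a barrier.

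A CTA is *structured* if its branches and addresses can be resolved without knowing its input data. Each thread then unrolls to straight-line code. Following [1], we use interleaving semantics and treat floating-point values as real numbers.

## 4 Algorithm

The checker symbolically executes both programs while testing for races, and then compares their outputs. Sections 4.1 and 4.2 restate the definitions of [1] in the notation we need.

### 4.1 Formal Setting

A program $P$ has a finite set $\mathbb I$ of threads. Each thread is a finite list of statements of the forms

$$r:=c,\qquad r:=r_1\oplus r_2,\qquad r:=r',\qquad r:={*g},\qquad {*g}:=r,\qquad \mathsf{sync}\ I\quad(I\subseteq\mathbb I).$$

There may be several operators, of any arity. By a *statement* we always mean an occurrence in $P$. The *head* of a thread is its first unexecuted statement. A thread without a head has *returned*.

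A *location* is a shared address or a register of a particular thread. A *store* $S$, written $(\mathcal G,\mathcal R)$ in [1], gives each location a value. Every statement other than $\mathsf{sync}$ is an *assignment* $\ell:=f(\ell_1,\dots,\ell_k)$, where $f$ is a constant, the identity or an operator. The *accesses* to $g$ are the reads $r:={*g}$ and the writes ${*g}:=r$. Two distinct accesses *conflict* if they have the same address and at least one is a write. They may belong to the same thread.

There are two kinds of step.

- **Schd** executes an assignment that is the head of some thread.
- **Sync on $I$** is permitted when every thread in $I$ has returned or has head $\mathsf{sync}\ I$. It executes those heads together and leaves the store unchanged. It is permitted even if all threads in $I$ have returned.

A *schedule* is a finite sequence of permitted steps starting from $P$. Whether a step is permitted does not depend on the store. A schedule is *complete* if it executes every statement. We write $(S,P)\downarrow S'$ if some complete schedule takes $S$ to $S'$.

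Values are reals or symbolic terms, and $\mathbb V$ denotes the set of terms. A *map* $\varphi$ is a function on values that preserves constants and operators. It acts on stores pointwise. A map $\mathbb V\to\mathbb R$ is thus evaluation at a choice of real inputs.

### 4.2 Symbolic Execution

The checked semantics $\hookrightarrow$ adds a detector state $\mathcal X$. For each address, $\mathcal X$ holds one *write record*, and one *read record* per thread. A record has an owner $i\in\mathbb I$ and a set $J\subseteq\mathbb I$, and each thread owns its read records. The record *blocks* thread $j$ if $j\ne i$ and $j\in J$. The rules are as follows.

1. A read of $g$ is tested against the write record of $g$. A write to $g$ is tested against all records of $g$. If one of these blocks the accessing thread, the test fails and execution ends in the error state $\bot$.
2. An access to $g$ by thread $i$ creates a record with owner $i$ and set $\mathbb I$. For a write, it replaces the write record of $g$. For a read, it replaces $i$'s read record of $g$.
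3. Sync on $I$ removes $I$ from the set of every record whose owner lies in $I$.

Volta starts from the state $\mathcal X_\varnothing$ in which all sets are empty. Our results hold for any initial $\mathcal X$.

Rules 2 and 3 define the records along any schedule, whatever the outcomes of the tests. A schedule *passes* if no test along it fails. Checked execution along a schedule has the same stores as unchecked execution until the first failed test. We write $(\mathcal X,S,P)\Downarrow S'$ if some complete schedule passes and takes $S$ to $S'$.

### 4.3 Guarantees

For threads $i$ and $j$, possibly equal, we define one dynamic count and one static count.

- At any point of a schedule, the *clock* $c_{ij}=c_{ji}$ is the number of Sync steps so far whose set contains both $i$ and $j$.
- For a statement $s$, let $n_j(s)$ be the number of statements $\mathsf{sync}\ I$ with $j\in I$ that precede $s$ in its own thread.

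Rule 3 now reads:

$$\text{a step removes } j \text{ from the records owned by } i \text{ exactly when it increments } c_{ij}. \tag{1}$$

The key lemma says that the two counts agree.

**Lemma 1 (Clocks).** *In every schedule, whenever $s$ is the head of thread $i$, we have $c_{ij}=n_j(s)$ for all $j$.*

*Proof.* Thread $i$ has not returned, so each Sync step so far on a set $I\ni i$ executed one statement $\mathsf{sync}\ I$ of thread $i$. Every $\mathsf{sync}$ statement before $s$ was executed by such a step. These steps and these statements are therefore in a bijection that preserves $I$. Count those with $j\in I$. ∎

Write $a\prec b$ if every schedule that executes $b$ executes $a$ earlier. This relation is transitive and contains the order of statements within each thread. The next lemma shows that one passing schedule fixes the order of all its conflicts.

**Lemma 2 (Order).** *If a passing schedule $\sigma$ executes $a$ before $b$, and $a$ and $b$ conflict, then $a\prec b$.*

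*Proof.* Let $a$ belong to thread $i$ and $b$ to thread $j$. Suppose first that, in $\sigma$, $b$ is tested against the record created by $a$. If $i=j$, then $a\prec b$ by thread order. Otherwise the test succeeds only because $j$ has been removed from that record. By (1), $c_{ij}$ increased between $a$ and $b$, so Lemma 1 gives

$$n_j(a)<n_i(b).$$

Now take any schedule. By Lemma 1, $c_{ij}\le n_j(a)$ as long as $a$ is unexecuted, whereas $c_{ij}=n_i(b)$ when $b$ is executed. Hence $a\prec b$.

The general case follows by transitivity. If $a$ is a read, then $b$ is a write, and it is tested against the record of thread $i$'s latest read of that address. That read is $a$ or follows $a$ in thread $i$. If $a$ is a write, list $a$, the writes to that address between $a$ and $b$, and $b$, in the order of $\sigma$. Each entry after the first is tested against the record created by the previous entry. ∎

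The order of conflicts determines all values. This is a standard observation, in the spirit of Bernstein [5].

**Lemma 3 (Values).** *Let schedules $\sigma$ and $\tau$ execute the same statements and order every conflicting pair in the same way. If $\sigma$ takes $S$ to $S'$, then $\tau$ takes $\varphi(S)$ to $\varphi(S')$ for every map $\varphi$.*

*Proof.* Let $\ell$ be an operand of an assignment $s$. Its *source* is the last assignment to $\ell$ before $s$, or the initial store if there is none. The statement $s$ and the assignments to $\ell$ lie in one thread if $\ell$ is a register, and conflict pairwise if $\ell$ is an address. So the source is the same in $\sigma$ and $\tau$.

By induction along $\sigma$, an assignment that computes $v$ in $\sigma$ computes $\varphi(v)$ in $\tau$: its operands have the same sources, and $\varphi$ commutes with $f$. Finally, the last assignment to each location, if there is one, is the same in both schedules. ∎

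Let $\mathit{Eq}$ be an equality test on terms. It is *sound* if the terms in each pair it accepts agree under every map $\mathbb V\to\mathbb R$. It is *complete* on a class of terms if each pair from that class that it rejects is separated by some such map. Section 4.4 supplies a test with both properties for the class treated in [1].

In the next two theorems, $S$ is a symbolic store and $O$ is any set of output locations. Taking $\mathcal X=\mathcal X_\varnothing$ and letting $O$ contain all locations gives Theorems 5 and 6 of [1].

**Theorem 1 (Soundness).** *Suppose that $(\mathcal X,S,P)\Downarrow S_P$ and $(\mathcal X,S,Q)\Downarrow S_Q$, and that a sound test accepts $(S_P(\ell),S_Q(\ell))$ for every $\ell\in O$. For every map $\varphi:\mathbb V\to\mathbb R$, if $(\varphi(S),P)\downarrow T_P$ and $(\varphi(S),Q)\downarrow T_Q$, then $T_P$ and $T_Q$ agree on $O$.*

**Theorem 2 (Completeness).** *Suppose that $(\mathcal X,S,P)\Downarrow S_P$ and $(\mathcal X,S,Q)\Downarrow S_Q$, and that a test complete on the output terms rejects $(S_P(\ell),S_Q(\ell))$ for some $\ell\in O$. There is a map $\varphi:\mathbb V\to\mathbb R$ such that, if $(\varphi(S),P)\downarrow T_P$ and $(\varphi(S),Q)\downarrow T_Q$, then $T_P(\ell)\ne T_Q(\ell)$.*

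*Proof of both theorems.* By Lemma 2, every complete schedule of $P$ orders conflicts as the passing one does, and likewise for $Q$. So for any $\varphi$, Lemma 3 gives

$$T_P=\varphi(S_P)\qquad\text{and}\qquad T_Q=\varphi(S_Q).$$

In Theorem 1, the right-hand sides agree on $O$ for every $\varphi$. In Theorem 2, they differ at $\ell$ for some $\varphi$. ∎

This finishes the concurrency argument for the main theorem. The rest of this subsection recovers confluence, which also concerns executions that do not finish.

Call a schedule *maximal* if no step permitted after it executes a statement. Programs are finite, so every schedule extends to a maximal one. The clocks show that all maximal schedules stop at the same place.

**Lemma 4 (Progress).** *A maximal schedule $\sigma$ executes every statement that any schedule $\tau$ executes.*

*Proof.* Otherwise, take the first step of $\tau$ that executes a statement $s$ not executed by $\sigma$. Let $i$ be the thread of $s$. Then $s$ is the head of $i$ at the end of $\sigma$. By maximality $s$ is not an assignment, so the step is a Sync on some set $I\ni i$.

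Let $j\in I$. If $j$ had returned before this step of $\tau$, then it has returned at the end of $\sigma$. Otherwise the step executes a statement $t=\mathsf{sync}\ I$ of thread $j$, and $\sigma$ executes all statements before $t$ in that thread. Lemma 1, applied just before the step, gives $n_i(t)=n_j(s)$. Executing $t$ raises $c_{ij}$ above this number, but $c_{ij}=n_j(s)$ at the end of $\sigma$. So $t$ is the head of $j$ at the end of $\sigma$.

Thus Sync on $I$ is permitted after $\sigma$ and executes $s$, contradicting maximality. ∎

In particular, a program with a complete schedule cannot deadlock. By Lemmas 2 and 4, a program with a passing maximal schedule has no data race, since no conflicting pair can occur in both orders.

**Theorem 3 (Confluence).** *Let $C=(\mathcal X,S,P)$ be any configuration. If $C\hookrightarrow^*C_1$ and $C\hookrightarrow^*C_2$, then $C_1\hookrightarrow^*D$ and $C_2\hookrightarrow^*D$ for some $D$ that is a configuration or $\bot$.*

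This is Lemma 1 of [1]. That lemma must be read as allowing $D=\bot$: if two threads each consist of one write to $g$, the states after their respective writes have no other common successor.

*Proof.* Extend the two given schedules to maximal ones, and append to each a Sync on the set of all returned threads. Call the results $\sigma_1$ and $\sigma_2$. It suffices to show that checked execution has the same outcome along both. If neither passes, both outcomes are $\bot$, so assume that $\sigma_1$ passes.

By Lemma 4, the schedules execute the same statements and so leave the same remaining program. By Lemma 2, they order conflicts alike. By Lemma 3, with $\varphi$ the identity, they end in the same store.

It remains to compare the detector states. Identify each non-initial record by the access that created it. The writes to an address occur in the same order in both schedules, as do the reads of that address by any one thread, and each read keeps its position relative to those writes. So each access is tested against the same records in both schedules, and the same records remain at the end.

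By (1) and Lemma 1, the current set of a record with owner $i$ is

$$\{j: c_{ij}=n_j(a)\}\ \text{ if } a \text{ created it},\qquad \{j\in J: c_{ij}=0\}\ \text{ if it is initial with set } J.$$

Whether a given record contains $j$ therefore depends only on $c_{ij}$. When an access $b$ of thread $j$ is tested, $c_{ij}=n_i(b)$ in both schedules, so $\sigma_2$ passes too. At the end, if $i$ or $j$ has not returned, Lemma 1 gives $c_{ij}$ the same value in both schedules. If both have returned, the appended Sync leaves $j$ out of the record in both. The final detector states are therefore equal. ∎

**Remark.** We neither use nor claim that every reported race is real. That assertion, Theorem 2 of [1], fails for the rules as printed. Delete $b$ from the program of Section 2. The barriers still force $a$ before $d$, but $c_{13}$ is zero when $d$ is tested, so the detector returns $\bot$. Theorems 1–3 are unaffected.

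### 4.4 Decision Procedure

Call a term *flat* if it is built from variables $\bar x=(x_1,\dots,x_n)$ and real constants using $+$, $\times$ and $\exp$, with no $\exp$ inside another. This is the class for which [1] establishes completeness.

Given two flat terms, expand their difference using the ring laws and $e^ue^v=e^{u+v}$. Move the constant term of each exponent into the coefficient, and collect equal exponents. The result is

$$\sum_{i=1}^m p_i\,e^{h_i},\qquad p_i,h_i\in\mathbb R[\bar x],\quad h_i(0)=0,\quad h_1,\dots,h_m\text{ distinct}. \tag{2}$$

The test $\mathit{Eq}$ accepts if every $p_i$ is the zero polynomial. It is sound because each rewriting step is valid over $\mathbb R$. Its completeness on flat terms is the following classical fact.

**Theorem 4.** *If a sum of the form (2) vanishes on all of $\mathbb R^n$, then every $p_i$ is zero.*

*Proof.* Suppose not. Among vanishing sums of this form with $m\ge1$ and all $p_i\neq0$, choose one with $m$ least and, subject to that, with total degree $\deg p_1$ least. Multiplying by $e^{-h_1}$, we may assume $h_1=0$. A nonzero polynomial does not vanish everywhere, so $m\ge2$. Since $h_2\ne0$ and $h_2(0)=0$, some partial derivative $\partial$ has $\partial h_2\ne0$. Differentiating gives

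$$\partial p_1+\sum_{i=2}^m(\partial p_i+p_i\,\partial h_i)\,e^{h_i}=0.$$

The coefficient of $e^{h_2}$ is nonzero, because $\deg(p_2\,\partial h_2)\ge\deg p_2>\deg\partial p_2$, where $\deg 0=-\infty$. After discarding zero terms, we have a nonempty vanishing sum with either fewer terms, or $m$ terms and a first coefficient of lower degree. This contradicts our choice. ∎

Running the test requires exact comparison of coefficients. This is effective when the constants are rational. Each $h_i$ then has rational coefficients, and each coefficient of $p_i$ is a finite sum $\sum_k q_ke^{t_k}$ with rational $q_k$ and distinct rational $t_k$. Such a sum is a Laurent polynomial in $e^{1/d}$ for some integer $d\geq 1$. Since $e$ is transcendental [6], it is zero exactly when every $q_k$ is zero. Theorems 1–4 do not depend on this last fact.

## 5 Related Work

The language, the detector, the equality test and the statements of Theorems 1–3 are due to Driscoll et al. [1]. Lemmas 1–3 above replace their diamond argument and their Lemmas 2–6. Their confluence proof is machine-checked, while ours is not.

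Weft [2] verifies straight-line kernels with named barriers from one execution. SentryWard [3] and Revolta [4] extend this approach to asynchronous hardware and functional equivalence. They check that barrier phases are independent of the schedule and that a happens-before graph orders all conflicts. Their final inference, that ordered conflicts determine the result, is our Lemma 3. AccelSync [7] proves a result of that kind for event graphs, and WarpDRF [8] relates schedules by exchanging adjacent independent actions. These works cover features outside our model. Within Volta's model, Lemma 1 removes the need for a barrier-matching theorem or an exchange argument.

Ordering events by counters goes back to Lamport [9], and clocks indexed by groups of communication channels appear in the work of Garg and Skawratananond [10]. Barrier counting underlies the barrier intervals of GPU race checkers [11] and the analyses of X10 clocks [12] and Habanero phasers [13]. The closest technique is that of TensorRace [14], which orders operations by static occurrence counts for each barrier object, under five well-formedness conditions. Our addition is to count per pair of threads. That count is exact for every program in Volta's language, including those with overlapping barrier sets and early returns, and it describes precisely the sets stored by the detector.

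Theorem 4 is a standard linear independence result. See Tran et al. [15, Appendix E.1] for a recent proof in the setting of attention, and Rosenlicht [16] for the surrounding differential algebra. Differentiating a minimal relation is a folklore argument, and we claim no novelty for it. It replaces the limit argument and the random restriction to a line used in [1].

## 6 Conclusion and Future Work

In a structured-CTA, the program text fixes how many barriers two threads have shared whenever either is at a given statement. Each successful race test in Volta therefore orders two accesses in all schedules. Together with an exact equality test, this gives soundness and completeness for programs whose checked executions finish. The same clocks give confluence.

Lemma 1 relies on barriers that block and that name their participants. Whether a comparably direct invariant exists for asynchronous barriers is a question for future work.
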